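\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}

\title{Posterior rates under misspecification\\ by cancelling the denominator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}\textbf{SUMMARY}\end{center}

We give a short, self-contained proof of the theorem of Lian (2007) on posterior convergence rates in misspecified models. The existing proof imports a lemma which bounds the denominator of the posterior from below with high probability. Here a single pointwise inequality is averaged over the prior, the denominator cancels, and the lemma is not needed. The same inequality gives the refinement required for parametric rates.

\vspace{0.1in}
\noindent\textit{Some key words}: $\alpha$-covering; Bayesian nonparametrics; Misspecified model; Posterior contraction.

\section{INTRODUCTION}

A Bayesian procedure can be judged by how it behaves when the data come from a fixed distribution $P_0$. In infinite dimensions even natural priors may behave badly (Diaconis \& Freedman, 1986), so general sufficient conditions are of interest. If $P_0$ lies outside the model $\mathcal P$, the natural target is the point $P^*\in\mathcal P$ nearest to $P_0$ in Kullback--Leibler divergence. Writing $\Pi^n$ for the posterior after $n$ observations, one looks for a rate $\epsilon_n$ such that
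\[
\Pi^n\{P: d(P,P^*)\ge M\epsilon_n\}\to0\quad\mbox{in probability},
\]
where $d$ is a semi-metric and $M$ is a large constant or, in a weaker version, a divergent sequence.

For well-specified models, Schwartz (1965) derived consistency from the existence of tests, and rates were obtained by Ghosal et al.\ (2000) and Shen \& Wasserman (2001). Walker (2003, 2004) and Walker et al.\ (2007) used martingales and sums of powers of prior masses in place of tests. Kleijn \& van der Vaart (2006) carried the testing method over to misspecified models, and Lian (2007) did the same for Walker's method; see also Martin \& Hong (2012, \S5).

The last three papers estimate the numerator and the denominator of the posterior separately. All rely for the denominator on Lemma 7.1 of Kleijn \& van der Vaart (2006). Alternatives are known under other hypotheses. Jiang (2014) uses a negative moment of the likelihood ratio. Kleijn \& Zhao (2019) treat numerator and denominator together, assuming bounds on moments of $p/q$ for all $q$ in a set of positive prior mass. Neither assumption is part of Lian's theorem.

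Our aim is to prove that theorem, under its own hypotheses, without a separate estimate of the denominator. We multiply each posterior probability by the likelihood ratio of an auxiliary density and average over that density, which turns the product into a numerator. The idea of averaging over a prior neighbourhood and applying Bayes's formula is found, for well-specified models and in combination with tests, in an inequality of Le Cam and its development by Kleijn (2017, \S2). Shen \& Wasserman (2001) already apply Chebyshev's inequality one density at a time, in proving their bound for the denominator. Our integration over the observations is Walker's recursion, as used by Lian, with the normalization left out. What we contribute is inequality (\ref{point}) below and the short proof that results from integrating it.

Notation is fixed in \S2. The three theorems of Lian (2007) are proved in \S3, with their original numbering. In \S4 we compare the proofs and weaken the covering condition.

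\section{PRELIMINARIES}

The observations $X_1,X_2,\ldots$ are independent with law $P_0$, and $E_0$ denotes expectation over them. All distributions have densities, written in lower case, with respect to a $\sigma$-finite measure. The model $\mathcal P$ carries a prior $\Pi$. The map $(P,x)\mapsto p(x)$ and all subsets of $\mathcal P$ below are assumed measurable. The minimizer $P^*$ is assumed to satisfy $E_0\log(p_0/p^*)<\infty$, so that $p^*(X_i)>0$ almost surely.

Put $R_k(p)=\prod_{i=1}^k p(X_i)/p^*(X_i)$ and $R_0=1$. Each $\int R_k\,d\Pi$ is almost surely finite, because $\int\prod_{i\le k}p(x_i)\,d\Pi(P)$ is a probability density. We use Bayes's formula in the form
\begin{equation}\label{bayes}
\Pi^n(A)\int R_n\,d\Pi=\int_A R_n\,d\Pi ,
\end{equation}
which is valid however $\Pi^n$ is defined when $\int R_n\,d\Pi=0$.

Fix $0<\alpha<1$. An $\alpha$-covering of $A\subset\mathcal P$ at level $\epsilon$ is a countable family of convex sets of distributions $A_j$, with union containing $A$, such that
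\begin{equation}\label{cover}
E_0(p/p^*)^\alpha\le e^{-\epsilon^2/4}\qquad(P\in A_j).
\end{equation}
Measures of $A_j$ and integrals over $A_j$ refer to $A_j\cap\mathcal P$. In homogeneous form, (\ref{cover}) says that for every finite measure $\nu$ on $\mathcal P$,
\begin{equation}\label{mix}
E_0\Big(\int_{A_j}\frac{p}{p^*}\,d\nu(P)\Big)^\alpha\le e^{-\epsilon^2/4}\,\nu(A_j)^\alpha .
\end{equation}
Indeed, after restricting and scaling, $\nu$ is either zero or a probability measure on $A_j$, and in the second case (\ref{mix}) is (\ref{cover}) for the mixture $\int p\,d\nu$. Lian (2007) takes convex sets to contain all such mixtures. Closure under finite mixtures is also enough: draw $P_1,P_2,\ldots$ independently from $\nu$, apply (\ref{cover}) to $(p_1+\cdots+p_m)/m$, take expectations over the draws, and let $m\to\infty$ using the strong law at each $x$ and Fatou's lemma.

\section{RATES OF CONVERGENCE}

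Let $A_n=\{P\in\mathcal P:d(P,P^*)\ge M\epsilon_n\}$, and let $\{A_{n,j}\}$ be an $\alpha$-covering of $A_n$ at level $M\epsilon_n$. Prior mass near $P^*$ is measured on the set
\[
B_n=\Big\{P\in\mathcal P:\ -E_0\log\frac{p}{p^*}\le\epsilon_n^2,\quad E_0\Big(\log\frac{p}{p^*}\Big)^2\le\epsilon_n^2\Big\}.
\]

\begin{theorem}\label{main}
Let $n\epsilon_n^2\to\infty$, and suppose that for some constants $K,L$ and all large $n$,

1) $\sum_j\Pi(A_{n,j})^\alpha\le e^{Kn\epsilon_n^2}$;

2) $\Pi(B_n)\ge e^{-Ln\epsilon_n^2}$.

\noindent If $M^2/4>K+\alpha(L+1)$, then $\Pi^n(A_n)\to0$ in mean, and hence in probability.
\end{theorem}

Condition 1) is misprinted in Lian (2007). The proof there uses the condition $e^{-Kn\epsilon_n^2}\sum_j\Pi(A_{n,j})^\alpha\to0$, which implies ours. The bound on $M$ makes explicit how large that constant has to be.

\medskip
\noindent\textit{Proof}. Fix $C>0$ and put $c=e^{-(1+C)n\epsilon_n^2}$. For every $P\in B_n$,
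\begin{equation}\label{point}
\Pi^n(A_n)\le 1\{R_n(p)<c\}+\sum_j\big\{\Pi^n(A_{n,j})\,R_n(p)/c\big\}^\alpha ,
\end{equation}
since when the indicator vanishes the $j$th summand is at least $\Pi^n(A_{n,j})$. We average (\ref{point}) over the data and over $P$ drawn independently from $\Pi(\cdot\mid B_n)$. Each term is nonnegative, so it may be integrated in either order.

For the indicator, fix $P$. Then $\log R_n(p)$ has mean at least $-n\epsilon_n^2$ and variance at most $n\epsilon_n^2$, so Chebyshev's inequality gives the bound $1/(C^2n\epsilon_n^2)$.

For the $j$th summand, fix the data. By concavity of $x^\alpha$ and (\ref{bayes}), its average over $P$ is at most
\[
\Big\{\frac{\Pi^n(A_{n,j})}{c\,\Pi(B_n)}\int R_n\,d\Pi\Big\}^\alpha
=\Big\{\frac{1}{c\,\Pi(B_n)}\int_{A_{n,j}}R_n\,d\Pi\Big\}^\alpha .
\]
Now integrate out $X_n,\ldots,X_1$ in turn. By (\ref{mix}) with $d\nu=R_{k-1}\,d\Pi$, integrating out $X_k$ replaces $R_k$ by $R_{k-1}$ in the bound and multiplies it by $e^{-M^2\epsilon_n^2/4}$. Therefore
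\begin{equation}\label{bound}
E_0\Pi^n(A_n)\le\frac1{C^2n\epsilon_n^2}
+\sum_j e^{-nM^2\epsilon_n^2/4}\Big\{\frac{\Pi(A_{n,j})}{c\,\Pi(B_n)}\Big\}^\alpha .
\end{equation}
By 1) and 2), the sum is at most $\exp[-n\epsilon_n^2\{M^2/4-K-\alpha(L+1+C)\}]$. For a small enough fixed $C$, both terms tend to zero. $\Box$

\medskip
Since $\Pi(A_{n,j})\le1$, the case $K=1$ contains the entropy version of the theorem.

\begin{theorem}
In Theorem \ref{main} with $K=1$, condition 1) may be replaced by the requirement that the covering have at most $e^{n\epsilon_n^2}$ members.
\end{theorem}

To reach the parametric rate $n^{-1/2}$, condition 2) is replaced by condition (2.11) of Kleijn \& van der Vaart (2006): $\Pi(B_n)>0$ and, for all positive integers $n$ and $k$,
\begin{equation}\label{local}
\Pi\{P:k\epsilon_n<d(P,P^*)<2k\epsilon_n\}\le e^{n\epsilon_n^2k^2/8}\,\Pi(B_n).
\end{equation}
Given $M_n\to\infty$, define the shells
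\[
A_n^J=\{P\in\mathcal P:M_nJ\epsilon_n\le d(P,P^*)<2M_nJ\epsilon_n\}\qquad(J=1,2,\ldots).
\]
From here on $A_n$ denotes their union, $\{P\in\mathcal P:d(P,P^*)\ge M_n\epsilon_n\}$.

\begin{theorem}\label{refined}
Let $b=\inf_n n\epsilon_n^2>0$ and $M_n\to\infty$. Suppose that

1) each $A_n^J$ has an $\alpha$-covering $\{A_{n,j}^J\}$ at level $M_nJ\epsilon_n$ with at most $e^{n\epsilon_n^2}$ members;

2) the prior satisfies (\ref{local}).

\noindent Then $\Pi^n(A_n)\to0$ in mean, and hence in probability.
\end{theorem}

\noindent\textit{Proof}. Inequality (\ref{mix}) passes to subsets of $A_j$, by restricting $\nu$. We may therefore derive (\ref{bound}) for the cover of $A_n$ by the sets $A_{n,j}^J\cap A_n^J$, each at its own level. With 1), this gives, for any $C>0$,
\[
E_0\Pi^n(A_n)\le\frac1{C^2b}
+\sum_{J\ge1}e^{n\epsilon_n^2(1-M_n^2J^2/4)}\Big\{\frac{\Pi(A_n^J)}{c\,\Pi(B_n)}\Big\}^\alpha .
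\]
Take $n$ so large that $M_n\ge7$ and $M_n^2\ge24(2+C)$. Put $s=M_nJ$ and $k=\lceil s\rceil$. Then $[s,2s)\subset(k-1,2k-2)\cup(k,2k)$ and $k^2/8\le(s+1)^2/8\le s^2/6$. By (\ref{local}), the expression in braces is at most $2e^{n\epsilon_n^2(1+C+s^2/6)}$. This number exceeds one, so it also bounds the $\alpha$th power. The sum is thus at most
\[
2\sum_{J\ge1}e^{-n\epsilon_n^2(M_n^2J^2/12-2-C)}\le2\sum_{J\ge1}e^{-bM_n^2J/24},
\]
which tends to zero. Hence $\limsup_nE_0\Pi^n(A_n)\le1/(C^2b)$, and $C$ is arbitrary. $\Box$

\section{DISCUSSION}

Lian's argument is short once the denominator lemma is granted, and our saving lies mainly in removing that lemma. Its usual proof applies Jensen's inequality to the logarithm of the denominator and introduces the prior average of the log likelihood ratio. It then bounds the mean and the variance of this new random variable by further uses of Fubini's theorem and Jensen's inequality, and obtains from Chebyshev's inequality an event on which the main argument can run. The proof of Theorem \ref{main} uses Jensen's inequality once, and Chebyshev's inequality only for a fixed density, where the two moment bounds are the definition of $B_n$. It also does without conditioned posteriors, predictive densities and the identity that links them to the numerator.

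Lian (2007) points out that his third theorem falls slightly short of Theorem 2.2 of Kleijn \& van der Vaart (2006). They assume $E_0(p/p^*)<\infty$ on $\mathcal P$ and, in place of (\ref{cover}), only
\begin{equation}\label{weak}
\inf_{0<\alpha<1}E_0(p/p^*)^\alpha\le e^{-\epsilon^2/4}\qquad(P\in A_j).
\end{equation}
Theorem \ref{refined} remains true under these assumptions. To see this we make the minimax interchange that is implicit in their bound (2.7). By Fan (1953, Theorem 2), if $D$ is convex and a real function $h$ on $[0,1]\times D$ is continuous and convex in its first argument and concave in its second, then $\min_\alpha\sup_Ph=\sup_P\min_\alpha h$. Let $D$ be the convex hull of $A_j\cap\mathcal P$ and let $h(\alpha,P)=E_0(p/p^*)^\alpha$, with $0^0=0$. Finiteness and continuity follow from domination by $1+p/p^*$. Thus (\ref{weak}) gives (\ref{cover}) on $D$ for a single exponent $\alpha_j\in[0,1]$.

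Each summand of (\ref{point}) is handled separately, so it may have its own exponent. We used only that $x^\alpha$ is multiplicative, nondecreasing, concave, lower semicontinuous and between $\min(1,x)$ and $\max(1,x)$. These properties hold for every $\alpha\in[0,1]$, and the final bound in the proof of Theorem \ref{refined} does not depend on $\alpha$. That proof therefore applies unchanged.

\section*{REFERENCES}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Diaconis, P. \& Freedman, D. (1986). On the consistency of Bayes estimates. \textit{Ann. Statist.} \textbf{14}, 1--26.

Fan, K. (1953). Minimax theorems. \textit{Proc. Nat. Acad. Sci. USA} \textbf{39}, 42--47.

Ghosal, S., Ghosh, J. K. \& van der Vaart, A. W. (2000). Convergence rates of posterior distributions. \textit{Ann. Statist.} \textbf{28}, 500--531.

Jiang, W. (2014). Some simple formulas for posterior convergence rates. \textit{Int. Scholarly Res. Notices} \textbf{2014}, 469340.

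Kleijn, B. J. K. (2017). On the frequentist validity of Bayesian limits. arXiv:1611.08444.

Kleijn, B. J. K. \& van der Vaart, A. W. (2006). Misspecification in infinite-dimensional Bayesian statistics. \textit{Ann. Statist.} \textbf{34}, 837--877.

Kleijn, B. J. K. \& Zhao, Y. Y. (2019). Criteria for posterior consistency and convergence at a rate. \textit{Electron. J. Statist.} \textbf{13}, 4709--4742.

Lian, H. (2007). On rates of convergence for posterior distributions under misspecification. arXiv:math/0702126.

Martin, R. \& Hong, L. (2012). On convergence rates of Bayesian predictive densities and posterior distributions. arXiv:1210.0103.

Schwartz, L. (1965). On Bayes procedures. \textit{Z. Wahrsch. Verw. Gebiete} \textbf{4}, 10--26.

Shen, X. \& Wasserman, L. (2001). Rates of convergence of posterior distributions. \textit{Ann. Statist.} \textbf{29}, 687--714.

Walker, S. G. (2003). On sufficient conditions for Bayesian consistency. \textit{Biometrika} \textbf{90}, 482--488.

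Walker, S. G. (2004). New approaches to Bayesian consistency. \textit{Ann. Statist.} \textbf{32}, 2028--2043.

Walker, S. G., Lijoi, A. \& Pr\"unster, I. (2007). On rates of convergence for posterior distributions in infinite-dimensional models. \textit{Ann. Statist.} \textbf{35}, 738--746.

\endgroup
\end{document}
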